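\documentclass[final,3p,times]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}
\begin{frontmatter}
\title{Poisson-Preserving Polynomial Immersion of Canonical Port-Hamiltonian Systems}
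\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifting a port-Hamiltonian (pH) system to polynomial form can destroy the Poisson geometry of its interconnection matrix. We determine when this geometry can be kept. We consider constant invertible interconnection matrices on simply connected domains. Hamiltonians and lifting maps are taken to be Noetherian, i.e., components of solutions of explicit polynomial first-order differential systems. We prove that every such system lifts symplectically into a polynomial system whose interconnection matrix satisfies the Jacobi identity on the whole lifted space. We then give necessary and sufficient conditions for this matrix to be constant, and for it to be affine. The lifted Hamiltonian can be chosen cubic in the first case and quadratic in the second, so that the lossless dynamics become quadratic. For fully actuated mechanical systems with unit mass matrix whose force inputs are to remain Hamiltonian, a constant matrix is possible exactly for algebraic potentials, and an affine one exactly for implicitly elementary potentials. Oscillators with one degree of freedom show that the least degree of the lifted interconnection matrix can be zero, one, or two.
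\end{abstract}
\end{frontmatter}

%=====================================================================
\section{Introduction}

Many tools for nonlinear systems, such as sum-of-squares programming and quadratic model reduction, require polynomial dynamics \cite{PP05,Gu11}. Other systems can often be brought to this form by adding state variables, or by immersing them into a larger system \cite{FK83,Oht05}. Much less is known about which structural properties survive this step. The survey \cite{KP25} lists the question as open for polynomialization, and \cite{CP23} treats the stability of equilibria under quadratization.

For port-Hamiltonian (pH) systems \cite{vdSJ14}, the question was raised by Itani, Schaller, Worthmann, and Faulwasser \cite{ISWF26}. They assume a rational Hamiltonian and pad the interconnection matrix with zeros. The auxiliary states are then driven through a symmetric matrix that is in general indefinite, even if the original system is lossless. Thus the energy balance is retained, but the lossless motion is no longer generated by the interconnection matrix. Energy quadratization \cite{SDK25,XLS26} also preserves the energy law, but it does not answer the question of which Poisson structures are available on the lifted space.

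Two forms of the lifted interconnection matrix are especially useful. A constant matrix is the setting of symplectic integration and symplectic model reduction. Y{\i}ld{\i}z, Goyal, Bendokat, and Benner \cite{YGBB23} base an identification method on the hypothesis that Hamiltonian systems lift symplectically to canonical systems with cubic Hamiltonian, and they point out that no existence result is available. An affine matrix with a quadratic Hamiltonian gives equations of rigid-body type. Individual lifts of this kind are classical, e.g., for the pendulum \cite{HM91} and the Toda lattice \cite{Kos79}.

In this paper, we characterize both cases. We assume a constant invertible interconnection matrix, a simply connected domain, and Noetherian Hamiltonians and lifting maps (Definition~\ref{def:chain}). The requirement on the lifting map is automatic if the system with its inputs satisfies the accessibility rank condition. The answer depends on the integration constants hidden in the Hamiltonian. A polynomial model that generates $\cos q$ also generates $\cos(q+c)$, and we call an infinitesimal change of such constants a \emph{variation}. Theorem~\ref{thm:main} shows the following.
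\begin{itemize}[itemsep=0pt]
\item A symplectic lifting into a polynomial system that satisfies the Jacobi identity everywhere always exists.
\item The lifted interconnection matrix can be constant if and only if every variation changes the Hamiltonian by a Noetherian infinitesimal canonical transformation. A cubic Hamiltonian then suffices.
\item It can be affine if and only if the same holds for the variations that respect the exponential function. A quadratic Hamiltonian then suffices.
\end{itemize}
The second statement decides the hypothesis of \cite{YGBB23} for Noetherian liftings. The hypothesis holds for all polynomial Hamiltonians and for the pendulum, but it fails for the pendulum with a torsional spring. The third statement applies to every Hamiltonian given by an elementary formula that is nonsingular on the domain.

Several ingredients are known. The use of derivations to measure transcendence follows \cite{Ax71,Kir10}, and variations are close in spirit to nonlinear differential Galois theory \cite{Mal01}. Cotangent lifts, Lagrange multipliers, and the Lie algebra of quadratic Hamiltonians are classical; lifts with vanishing auxiliary momenta also appear in \cite{AEG26}. We further use the Poisson structure dual to a Lie algebroid \cite{Cou90} and the modification of a Lie algebroid along a hypersurface \cite{GL14}.

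Section~\ref{sec:prelim} states the problem and introduces variations. Section~\ref{sec:main} contains the main theorem, its proof, and its consequences for systems with dissipation and ports. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
We write $\partial_i=\partial/\partial x_i$, $\D\Psi$ for the Jacobian, $a\cdot b=a^\top b$, and $\Id$ for an identity matrix. Affine, quadratic, and cubic mean of degree at most one, two, and three. A subscript $\C$ denotes complexification, and $\trdeg$ is the transcendence degree over $\R$. A \emph{Poisson matrix} is a skew-symmetric matrix function $\sJ$ whose bracket $\nabla a^\top\sJ\nabla b$ satisfies the Jacobi identity. The symbol $\{a,b\}=\nabla a^\top J\nabla b$ denotes the bracket of the original system. For a \emph{canonical pair} $(q,p)$, Hamilton's equations read $\dot q=\nabla_pH$, $\dot p=-\nabla_qH$.

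%=====================================================================
\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Problem Statement}

We study pH systems
\begin{equation}\label{eq:pH}
\dot x=(J-R(x))\nabla H(x)+g(x)u,\qquad y=g(x)^\top\nabla H(x),
\end{equation}
on an open set $\cD\subseteq\R^n$, with $H\ge0$, $J=-J^\top$, and $R=R^\top\succeq0$. An analytic map $\Psi$ is an \emph{invariant immersion} of \eqref{eq:pH} into another control-affine system if $\D\Psi$ carries the drift and the input vector fields to those of the target, and the outputs agree along $\Psi$ \cite{Oht05,ISWF26}.

\begin{definition}[Chains and Noetherian functions, cf.\ \cite{Bin17}]\label{def:chain}
An analytic map $W:\cD\to\R^N$ whose first $n$ components are $x$ is a \emph{chain} if $\partial_iW=P_i(W)$ for polynomial vector fields $P_1,\dots,P_n$ on $\R^N$. We take the first $n$ components of $P_i$ to be the $i$th unit vector. The algebra $\R[W]$ is a \emph{chain algebra}, and a function is \emph{Noetherian} if it belongs to some chain algebra. Maps and matrices are Noetherian if their entries are.
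\end{definition}

A map whose Jacobian is rational in the map itself, with nonvanishing denominators, is Noetherian: one adjoins the reciprocals of the denominators. This is the kind of lifted immersion used in \cite{ISWF26}. Every differential algebraic function is Noetherian away from the zeros of finitely many such denominators \cite{Oht05}. The following assumptions hold throughout.

\begin{assumption}[Canonical interconnection]\label{ass:J}
The set $\cD$ is connected and simply connected, and $J$ is constant and invertible.
\end{assumption}

\begin{assumption}[Noetherian data]\label{ass:N}
The matrices $R$, $g$ and all Hamiltonians on $\cD$ are Noetherian.
\end{assumption}

The difficulty lies in the lossless part of \eqref{eq:pH}; dissipation and inputs are added in Theorem~\ref{thm:pH}. We treat several Hamiltonians $H_0=H,H_1,\dots,H_m$ at once, where $m\ge0$. This allows us to require that input vector fields of the form $J\nabla H_j$ remain Hamiltonian.

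\begin{definition}[Poisson lifting]\label{def:lift}
A \emph{Poisson lifting} of $H_0,\dots,H_m$ consists of a Noetherian map $\Psi:\cD\to\R^{\bar n}$, a polynomial Poisson matrix $\sJ$ on $\R^{\bar n}$, and polynomials $K_0,\dots,K_m$ with the following properties.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item Energy: $K_j\circ\Psi=H_j$ for all $j$.
\item Dynamics: $(\sJ\nabla K_j)\circ\Psi=\D\Psi\,J\nabla H_j$ for all $j$.
\item Interconnection: there is an analytic matrix $S$ on $\cD$ with $\D\Psi^\top S=\Id$ and $\sJ(\Psi)S=\D\Psi\,J$.
\end{enumerate}
\end{definition}

Condition (L3) says that every flow--effort pair $(Je,e)$ of the original interconnection comes from a pair of the lifted one. Geometrically, $\Psi$ is a symplectic map into one symplectic leaf of $\sJ$. For invertible $\sJ$, it is the condition $\D\Psi^\top\sJ^{-1}\D\Psi=J^{-1}$ of \cite{YGBB23}. We ask two questions.
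\begin{itemize}[itemsep=0pt]
\item[i)] \emph{Does a Poisson lifting always exist?}
\item[ii)] \emph{When can $\sJ$ be chosen constant, and when affine?}
\end{itemize}
The obvious candidate for i) is $PJP^\top$, where $P(\Psi)=\D\Psi$. However, the columns of $P$ are only known to commute along $\Psi(\cD)$, so this matrix need not satisfy the Jacobi identity on the lifted space.

\subsection{Noetherian Functions}

Any two chain algebras lie in a third. Hence the Noetherian functions form an integral domain $\cN$, and we denote its field of fractions by $\F$. The ring $\cN$ is closed under partial derivatives, $\exp$, $\sin$, $\cos$, reciprocals of nonvanishing functions, and square roots of positive functions. It also contains every function with Noetherian gradient. In each case one appends the new functions to a chain.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
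\item If analytic matrices satisfy $\partial_iQ=C_iQ+QC_i'$ for all $i$, then $Q$ has constant rank.
\item If $Q$ and $b$ are Noetherian, $Q$ has constant rank, and $b(x)\in\im Q(x)$ for all $x$, then $Q\xi=b$ has a Noetherian solution.
\item Let $A$ be a chain algebra, and let $f_0,\dots,f_m\in A^n$. Then $A=\R[W]$ for a chain $W$ such that $\D W f_j=F_j(W)$ with quadratic $F_j$, and the ideal of relations of $W$ has quadratic generators. Any finitely many elements of $A$ can be included among the components of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along a path, $Q$ equals its initial value multiplied on both sides by invertible transition matrices.

(b) By the Cayley--Hamilton theorem, the Moore--Penrose inverse of a matrix of rank $r$ is a polynomial in its entries divided by the sum of the squares of its $r\times r$ minors \cite{Dec65}.

(c) Take a chain that generates $A$ and contains the given elements. Let $W$ list all monomials of degrees $1,\dots,d$ in its components. For large $d$, their derivatives along $f_j$ have degree at most $2d$ in the old components, so they are quadratic in $W$. The relations are generated by the quadratic equations that build each monomial from smaller ones, together with the old generators. For large $d$, the latter are affine in $W$.
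\end{proof}

\begin{lemma}[Immersions of accessible systems]\label{lem:access}
Suppose that an analytic map $\Psi$ carries finitely many Noetherian vector fields to polynomial ones. If these fields and their iterated Lie brackets span $\R^n$ at every point, then $\Psi$ is Noetherian.
\end{lemma}

\begin{proof}
All brackets have entries in one chain algebra. By Hilbert's basis theorem, finitely many of them generate the module spanned by all of them. They form a matrix $b$ of rank $n$ everywhere, and $\D\Psi\,b=\bar b(\Psi)$ with $\bar b$ polynomial. Hence $\D\Psi=\bar b(\Psi)b^\top(bb^\top)^{-1}$. Appending $\Psi$ to a chain that contains the entries of $b^\top(bb^\top)^{-1}$ gives a chain.
\end{proof}

\subsection{Variations}

\begin{definition}[Variations]\label{def:var}
Let $A$ be a chain algebra or $A=\cN$. A \emph{variation} of $A$ is an $\R$-linear derivation $v:A\to\cN$ with $vx_i=0$ and $v\partial_i=\partial_iv$ for all $i$. It is \emph{exponential} if $v(e^a)=e^a\,va$ whenever $a,e^a\in A_\C$. The corresponding real vector spaces are $\cV(A)$ and $\cV^e(A)$. If $A$ contains $H_0,\dots,H_m$, we call $v$ \emph{canonical} if there is $\Phi\in\cN$ with
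\begin{equation}\label{eq:canonical}
vH_j=\{H_j,\Phi\},\qquad j=0,\dots,m.
\end{equation}
\end{definition}

For example, differentiating $\cos(q+c)$ and $\sin(q+c)$ at $c=0$ gives a variation that is not exponential. A variation, like any derivation, vanishes on every function that is algebraic over functions on which it vanishes.

\begin{lemma}[Structure of variations]\label{lem:var}
Let $A=\R[W]$ be a chain algebra. Let the polynomial vector $\varphi$ generate the ideal $I$ of relations of $W$, and put $T_x=\ker\D\varphi(W(x))$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The space $\cV(A)$ has dimension $k=\trdeg A-n$. If $v_1,\dots,v_k$ is a basis, then the vectors $\partial_iW(x)$ and $v_lW(x)$ form a basis of $T_x$ for every $x$. Moreover, the $\partial_i$ and $v_l$ form an $\F$-basis of the $\R$-linear derivations $A\to\F$.
\item Every variation of $A$ extends to a variation of $\cN$.
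\item There is a chain algebra $A'\supseteq A$ such that each element of $\cV^e(A')$ agrees on $A$ with an element of $\cV^e(\cN)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ideal $I$ is stable under $P_i$, so $\D\varphi\,P_i=C_i\varphi$ for polynomial matrices $C_i$. Differentiating this identity and evaluating on $W$ gives
\[
\partial_i\big(\D\varphi(W)\big)=C_i(W)\D\varphi(W)-\D\varphi(W)\D P_i(W).
\]
Thus $\D\varphi(W)$ has constant rank, which equals its rank $N-\trdeg A$ over $\F$. The same identity shows that the linear system
\begin{equation}\label{eq:variational}
\partial_i\xi=\D P_i(W)\xi
\end{equation}
transports the spaces $T_x$ into one another along paths. Up to sign, its curvature is $\D[P_i,P_j](W)$. The components of $[P_i,P_j]$ lie in $I$ because $\partial_i\partial_jW=\partial_j\partial_iW$, so the curvature vanishes on $T_x$.

Since $\cD$ is simply connected, each vector of $T_x$ therefore extends uniquely to a solution $\xi$ of \eqref{eq:variational} with values in these spaces. The pair $(W,\xi)$ is a chain, and the first $n$ components of $\xi$ are constant. The $\partial_iW$ are such solutions. Those whose first $n$ components vanish correspond bijectively to variations through $v(p(W))=\nabla p(W)\cdot\xi$. Finally, derivations $A\to\F$ correspond to vectors in the kernel of $\D\varphi(W)$ over $\F$.

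(b), (c) Let $A\subseteq A'$ be chain algebras. In characteristic zero, every derivation $A\to\F$ extends to $A'$. By (a), the restrictions of $\cV(A')$ to $A$ thus span a space of dimension $k$ over $\F$, so $\cV(A')\to\cV(A)$ is onto. Now $\cV(\cN)$ and $\cV^e(\cN)$ are the inverse limits of the spaces $\cV(A')$ and $\cV^e(A')$. In a directed inverse system of finite-dimensional vector spaces, the image of the limit in a given member equals the image of a sufficiently large member \cite[III, \S7.4]{Bou68}. Both claims follow.
\end{proof}

%=====================================================================
\section{Poisson-Preserving Polynomial Immersion}\label{sec:main}

We first name two classes of Hamiltonians for which the result is particularly simple.

\begin{definition}[Elementary functions and superpositions]\label{def:elem}
A function in $\cN$ is \emph{elementary} if it ends a finite sequence in $\cN_\C$ in which each term is algebraic over $x$ and the earlier terms, or is an exponential or a logarithm of an earlier term. It is a \emph{superposition} if it ends a finite sequence in $\cN$ in which each term is algebraic over $x$ and the earlier terms, or equals $\theta\circ s$. Here $s$ is an earlier term, and $\theta$ is a Noetherian function on an open interval containing $s(\cD)$.
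\end{definition}

\begin{theorem}[Poisson liftings]\label{thm:main}
Let Assumptions~\ref{ass:J} and~\ref{ass:N} hold for $H_0,\dots,H_m$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Existence: There is a Poisson lifting with quadratic $K_j$.
\item Constant interconnection: There is a Poisson lifting with constant $\sJ$ if and only if every variation of $\cN$ is canonical. In this case $\sJ$ can be chosen constant and invertible, with cubic $K_j$.
\item Affine interconnection: There is a Poisson lifting with affine $\sJ$ if and only if every exponential variation of $\cN$ is canonical. In this case the $K_j$ can be chosen quadratic. The condition holds whenever all $H_j$ are elementary.
\item Quadratic interconnection: If all $H_j$ are superpositions, there is a Poisson lifting with quadratic $\sJ$ and quadratic $K_j$.
\end{enumerate}
In each existence statement, $\Psi$ can be chosen to be a chain, so that it contains $x$, and $J$ is a diagonal block of $\sJ$.
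\end{theorem}

The proof has three stages. Section~\ref{sec:nec} shows that variations tangent to the symplectic leaf of a lifting are canonical. Section~\ref{sec:suff} proves a converse, in which an auxiliary Poisson matrix is used to exclude the non-canonical variations. Section~\ref{sec:frame} constructs an auxiliary matrix that excludes all variations of a given chain.

\subsection{Necessary Conditions}\label{sec:nec}

\begin{lemma}[Variations tangent to the leaf]\label{lem:nec}
Consider a Poisson lifting and $v\in\cV(\cN)$. If $v\Psi(x)\in\im\sJ(\Psi(x))$ for all $x$, then $v$ is canonical.
\end{lemma}

\begin{proof}
All functions on $\R^{\bar n}$ are evaluated along $\Psi$. By (L3), $\Psi(\cD)$ lies in one leaf, so $\sJ$ has constant rank there. Lemma~\ref{lem:basic}(b) gives Noetherian vectors $S_i$ and $\sigma$ with
\[
\sJ S_i=\partial_i\Psi,\qquad \sJ\sigma=\xi:=v\Psi .
\]
The $S_i$ differ from the columns of $SJ^{-1}$ by vectors in $\ker\sJ$, which are orthogonal to $\im\sJ$. Hence $\partial_i\Psi\cdot S_l=(J^{-1})_{il}$ is constant.

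Put $\mathcal T(a,b,c)=a^\top\big(\D\sJ[\sJ c]\big)b$, where $\D\sJ[\,\cdot\,]$ is the directional derivative. This form is skew in $(a,b)$, and the Jacobi identity says that its cyclic sum vanishes. Apply $v$ to $\sJ S_l=\partial_l\Psi$ and to the constant $\partial_i\Psi\cdot S_l$:
\[
\D\sJ[\xi]S_l+\sJ\,vS_l=\partial_l\xi,\qquad S_l\cdot\partial_i\xi-S_i^\top\sJ\,vS_l=0 .
\]
Eliminating $\sJ\,vS_l$ yields
\[
S_l\cdot\partial_i\xi-S_i\cdot\partial_l\xi+\mathcal T(S_i,S_l,\sigma)=0 .
\]
On the other hand, differentiating $\xi=\sJ\sigma$ gives
\[
S_l\cdot\partial_i\xi=\mathcal T(S_l,\sigma,S_i)-\partial_l\Psi\cdot\partial_i\sigma,\qquad
-S_i\cdot\partial_l\xi=\mathcal T(\sigma,S_i,S_l)+\partial_i\Psi\cdot\partial_l\sigma .
\]
The three terms in $\mathcal T$ cancel, so $\partial_i\Psi\cdot\partial_l\sigma=\partial_l\Psi\cdot\partial_i\sigma$. Thus $\D\Psi^\top\sigma=\nabla\Phi$ for some $\Phi\in\cN$. By (L1) and (L2),
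\[
vH_j=\nabla K_j^\top\sJ\sigma=-(\D\Psi\,J\nabla H_j)\cdot\sigma=-\nabla\Phi^\top J\nabla H_j=\{H_j,\Phi\}.\qedhere
\]
\end{proof}

\begin{lemma}[Leaves of constant and affine matrices]\label{lem:leaves}
The hypothesis of Lemma~\ref{lem:nec} holds for every variation if $\sJ$ is constant, and for every exponential variation if $\sJ$ is affine.
\end{lemma}

\begin{proof}
Fix $z_0\in\Psi(\cD)$. If $\sJ$ is constant, then $\Psi-z_0$ takes values in the fixed subspace $\im\sJ$, and so does $v\Psi$.

Let $\sJ$ be affine and $v$ exponential. The columns of $\sJ$ span a complex Lie algebra $\mathfrak g$ of affine vector fields on $\C^{\bar n}$, and the complex range of $\sJ(z)$ is $\mathfrak gz$. Let $G$ be the Zariski closure of the group generated by their flows. It is a connected linear algebraic group. By a theorem of Chevalley, its commutator subgroup $G'$ is closed and has Lie algebra $[\mathfrak g,\mathfrak g]\subseteq\mathfrak g$ \cite[7.8, 7.9]{Bor91}.

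The orbit $O=Gz_0$ is a smooth locally closed variety, and it contains $\Psi(\cD)$. Let $G_0$ be the stabilizer of $z_0$. The quotient $G/(G'G_0)$ is a connected commutative linear algebraic group, hence isomorphic to $(\C^*)^{k_1}\times\C^{k_2}$. We obtain an equivariant regular submersion
\[
(b,c):O\to(\C^*)^{k_1}\times\C^{k_2}
\]
whose fibers are the orbits of $G'$. Consider the vector-valued one-form $\alpha=(\mathrm db/b,\mathrm dc)$, with componentwise division. Its kernel at $z$ is $\Lie(G')z\subseteq\mathfrak gz$. By equivariance, $\mathfrak h=\alpha(\mathfrak gz)$ does not depend on $z$. Therefore
\begin{equation}\label{eq:orbit}
\mathfrak gz=\{\xi\in T_zO:\alpha(\xi)\in\mathfrak h\}.
\end{equation}

The vector $\xi=v\Psi$ is tangent to $O$, as one sees by applying $v$ to $p(\Psi)=0$ for the polynomials $p$ vanishing on $O$. A regular function $\beta$ on $O$ satisfies finitely many identities $q_l\beta=p_l$, where $p_l,q_l$ are polynomials and the $q_l$ have no common zero on $O$. Thus
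\[
\beta\circ\Psi=\frac{\sum_lp_l(\Psi)\overline{q_l(\Psi)}}{\sum_l|q_l(\Psi)|^2}\in\cN_\C ,
\]
and applying $v$ to the same identities gives $v(\beta\circ\Psi)=\mathrm d\beta(\xi)$.

Since $\cD$ is simply connected, $b\circ\Psi=e^a$ componentwise, and $a$ is Noetherian. By (L3) and \eqref{eq:orbit}, the partial derivatives of $(a,c\circ\Psi)$ lie in $\mathfrak h$. Hence this map takes values in a translate of $\mathfrak h$, and $v(a,c\circ\Psi)$ takes values in $\mathfrak h$. As $v$ is exponential, $v(a,c\circ\Psi)=\alpha(\xi)$. By \eqref{eq:orbit}, the real vector $\xi$ lies in the complex range of $\sJ(\Psi)$, and hence in its real range.
\end{proof}

\subsection{Construction of Liftings}\label{sec:suff}

An \emph{involutive frame} is a matrix $Y=[Y_1\ \cdots\ Y_r]$ of polynomial vector fields on $\R^M\ni\zeta$ that are linearly independent over $\R(\zeta)$ and satisfy $[Y_a,Y_b]=\sum_lc_{ab}^lY_l$ with polynomials $c_{ab}^l$. We allow $M=r=0$. The frame defines the matrix
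\[
\Pi(\zeta,\pi)=\begin{bmatrix}0&Y(\zeta)\\-Y(\zeta)^\top&-\big(\sum_lc_{ab}^l(\zeta)\pi_l\big)_{ab}\end{bmatrix}
\quad\text{on }\R^M\times\R^r .
\]
This is a Poisson matrix. Indeed, for a canonical pair $(\zeta,\eta)$, it is the matrix of brackets of the algebraically independent functions $\zeta$ and $\pi_a=\eta\cdot Y_a(\zeta)$. If the $Y_a$ commute, then $\Pi$ has the same degree as $Y$.

An \emph{integral map} of $Y$ is a Noetherian map $Z:\cD\to\R^M$ with $\D Z=Y(Z)B$ for a Noetherian matrix $B$. A variation $v$ is \emph{tangent} to $Y$ if $vZ(x)\in\im Y(Z(x))$ for all $x$.

\begin{lemma}[From frames to liftings]\label{lem:suff}
Let $Z$ be an integral map of an involutive frame $Y$. Let $A$ be a chain algebra containing the $H_j$ and the entries of $Z$ and $B$. Suppose that every $v\in\cV(A)$ tangent to $Y$ is canonical. Then there are Poisson liftings with $\sJ=\diag(J,\Pi,J_1)$ of each of the following types:
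\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $J_1$ is constant and invertible, and the $K_j$ are cubic;
\item $J_1$ is affine, and the $K_j$ are quadratic.
\end{enumerate}
In both cases $\Psi$ is a chain, and any finitely many Noetherian functions can be included among its components.
\end{lemma}

\begin{proof}
Parts 1--3 construct momenta for a chain and Lagrange multipliers for its constraints. Part 4 turns the multipliers into states. Part 5 verifies (L3), and Part 6 deduces (b) from (a).

Put $f_j=J\nabla H_j$. By Lemma~\ref{lem:basic}(c), we may write $A=\R[W]$ with quadratic $\varphi$ and $F_j$, where $W$ contains $Z$ and the $H_j$. Let $E_x$, $E_\zeta$ be the coordinate projections and $\epsilon_j$ the unit vectors with $E_xW=x$, $E_\zeta W=Z$, and $\epsilon_j\cdot W=H_j$.

\paragraph{Part 1}
Let $v\in\cV(A)$ and $C_i=\sum_aB_{ai}\D Y_a(Z)$. Then
\[
\partial_i\big(Y_b(Z)\big)=C_iY_b(Z)+\sum_aB_{ai}[Y_a,Y_b](Z),\qquad
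\partial_i(vZ)=C_i\,vZ+\sum_a(vB_{ai})Y_a(Z).
\]
By Lemma~\ref{lem:basic}(a), both $Y(Z)$ and $[Y(Z)\ \ vZ]$ have constant rank. Hence $v$ is tangent to $Y$ as soon as $vZ(x)\in\im Y(Z(x))$ at one point.

Choose a basis $v_1,\dots,v_k$ of $\cV(A)$ whose first $k_0$ elements span the tangent variations. Lemma~\ref{lem:var}(a) gives, for every $x$,
\begin{equation}\label{eq:Tprime}
T_x':=\{\xi\in T_x:E_\zeta\xi\in\im Y(Z(x))\}=\operatorname{span}\{\partial_iW(x),\,v_lW(x):i\le n,\ l\le k_0\}.
\end{equation}

\paragraph{Part 2}
For $l\le k_0$, choose $\Phi_l$ for $v_l$ as in \eqref{eq:canonical}. For $l>k_0$, put $\Phi_l=0$. By Lemmas~\ref{lem:var}(a) and~\ref{lem:basic}(b), there is a Noetherian vector $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\Lambda\cdot\partial_iW=0,\qquad \Lambda\cdot v_lW=\Phi_l\qquad\text{for all }i,l .
\end{equation}
Set $\rho_j=\D\Lambda\,f_j+\D F_j(W)^\top\Lambda$. Let $\delta$ be one of the $\partial_i$ or $v_l$. Applying $\delta$ to $F_j(W)=\D W f_j$ gives
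\[
\D F_j(W)\,\delta W=\D(\delta W)f_j+\D W\,\delta f_j .
\]
The last term is orthogonal to $\Lambda$, so $\rho_j\cdot\delta W=f_j\cdot\nabla(\Lambda\cdot\delta W)$. Consequently,
\begin{equation}\label{eq:rho}
\rho_j\cdot\partial_iW=0,\qquad \rho_j\cdot v_lW=\{\Phi_l,H_j\}=-v_lH_j\quad(l\le k_0).
\end{equation}

\paragraph{Part 3}
Put $e_j=\nabla H_j$, $b_j=Bf_j$, and $\gamma_j=\rho_j+\epsilon_j-E_x^\top e_j$. We claim that there are Noetherian vectors $\sigma_j,\tau_j$ with
\begin{equation}\label{eq:mult}
Y(Z)^\top\sigma_j=0,\qquad E_\zeta^\top\sigma_j-\D\varphi(W)^\top\tau_j=\gamma_j .
\end{equation}
At a point $x$, the left kernel of this linear system consists of the pairs $(t,\xi)$ with $Y(Z)t+E_\zeta\xi=0$ and $\xi\in T_x$. Its dimension is $n+k_0+\dim\ker Y(Z)$, which is constant by Part 1. The system is solvable at $x$ if $\gamma_j$ annihilates $T'_x$. This follows from \eqref{eq:Tprime} and \eqref{eq:rho}, since
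\[
\gamma_j\cdot\partial_iW=0+\partial_iH_j-\partial_iH_j=0,\qquad \gamma_j\cdot v_lW=-v_lH_j+v_lH_j-0=0\quad(l\le k_0).
\]
Lemma~\ref{lem:basic}(b) proves the claim.

\paragraph{Part 4}
Choose a chain $U$ that contains $W$, $\Lambda$, all $e_j,\sigma_j,b_j,\tau_j$, and any further prescribed functions. By Lemma~\ref{lem:basic}(c), we may assume $\D U f_j=\widehat F_j(U)$ with quadratic $\widehat F_j$. Take the lifted coordinates and the map
\[
z=(x,\zeta,\pi,w,\lambda,\mu,\nu),\qquad \Psi=(x,Z,0,W,\Lambda,U,0).
\]
Let $J_1$ be the matrix for which $(w,\lambda)$ and $(\mu,\nu)$ are canonical pairs. The map $\Psi$ is a chain because $U$ is. Denote by $\hat e_j,\hat\sigma_j,\hat b_j,\hat\tau_j$ the coordinates of $\mu$ that carry $e_j,\sigma_j,b_j,\tau_j$, and define the cubic polynomials
\begin{equation}\label{eq:K}
K_j=\epsilon_j\cdot w+\hat e_j\cdot(x-E_xw)+\hat\sigma_j\cdot(\zeta-E_\zeta w)+\hat b_j\cdot\pi+\hat\tau_j\cdot\varphi(w)+\lambda\cdot F_j(w)+\nu\cdot\widehat F_j(\mu).
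\end{equation}
On $\Psi(\cD)$, all terms but the first vanish; for $\lambda\cdot F_j(w)$ this follows from \eqref{eq:Lambda}. This gives (L1). On $\Psi(\cD)$, the equation $\dot z=\sJ\nabla K_j$ reads
\begin{align*}
\dot x&=Je_j=f_j,&\dot\zeta&=Y(Z)b_j=\D Zf_j,&\dot\pi&=-Y(Z)^\top\sigma_j=0,\\
\dot w&=F_j(W)=\D Wf_j,&\dot\mu&=\widehat F_j(U)=\D Uf_j,&\dot\nu&=0 .
\end{align*}
For the last equation, note that every $\mu$-dependent term of \eqref{eq:K} has a $\mu$-independent factor that vanishes on $\Psi(\cD)$. Finally, \eqref{eq:mult} gives
\[
\dot\lambda=-\epsilon_j+E_x^\top e_j+E_\zeta^\top\sigma_j-\D\varphi(W)^\top\tau_j-\D F_j(W)^\top\Lambda=\rho_j-\D F_j(W)^\top\Lambda=\D\Lambda f_j .
\]
This proves (L2).

\paragraph{Part 5}
Let $S=\col(\Id,\,0,\,BJ,\,-\D\Lambda J,\,\D WJ,\,0,\,\D UJ)$. Block multiplication gives $\sJ(\Psi)S=\D\Psi J$ and
\[
\D\Psi^\top S=\Id+(\D\Lambda^\top\D W-\D W^\top\D\Lambda)J .
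\]
Differentiating $\Lambda\cdot\partial_iW=0$ shows that $\D\Lambda^\top\D W$ is symmetric. Hence (L3) holds, which proves (a).

\paragraph{Part 6}
Let $c=(w,\lambda,\mu,\nu)$, and let $\mathfrak m(c)$ list the monomials of degree one and then those of degree two in $c$. The quadratic polynomials in $c$ form a Lie algebra under the bracket of $J_1$, in which the constants are central. Its structure constants define an affine Poisson matrix $J_1'$ with
\[
J_1'(\mathfrak m(c))=\D\mathfrak m\,J_1\,\D\mathfrak m^\top .
\]
The terms of degree three in \eqref{eq:K} involve only $c$. Hence $K_j=K_j'(x,\zeta,\pi,\mathfrak m(c))$ with quadratic $K_j'$. Replace $c$ by $\mathfrak m(c)$ in $\Psi$, replace $J_1$ and $K_j$ by $J_1'$ and $K_j'$, and extend $S$ by zero rows for the new coordinates. The chain rule and the last identity show that (L1)--(L3) persist.
\end{proof}

\subsection{A Frame for an Arbitrary Chain}\label{sec:frame}

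The vector fields $P_i$ of a chain commute only modulo the ideal $I$. We therefore look for a free module of vector fields that contains them and is closed under brackets. Such a module is available when there is a single relation, and the next lemma reduces the problem to that case.

\begin{lemma}[Retraction from a hypersurface]\label{lem:hyper}
Let $A=\R[w]/I$ be a smooth $\R$-algebra and a domain. Then there are $\chi,h\in\R[w,t]$, with $t$ a single variable, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $E=\R[w,t][1/h]/(\chi)$ is a domain in which $\partial\chi/\partial t$ is a unit;
\item the substitution $t=1$ defines a homomorphism $E\to A$, and it has a right inverse $r:A\to E$ that is an $\R$-algebra homomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard results from \cite{Stacks}.
\begin{itemize}[itemsep=0pt]
\item Lifting of sections (Tag 07M7): an $\R[w]$-algebra map from a smooth $\R[w]$-algebra to $\R[w]/I$ lifts to an \'etale $\R[w]$-algebra $E_0$ with $E_0/IE_0=\R[w]/I$.
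\item Zariski's main theorem: an \'etale $\R[w]$-algebra $E_0$ contains a finite $\R[w]$-subalgebra $C$ such that $\operatorname{Spec}E_0\to\operatorname{Spec}C$ is an open immersion.
\end{itemize}
Apply the first to the multiplication map $\R[w]\otimes_\R A\to A$. This gives $E_0$ and a right inverse $A\to E_0$ of the reduction modulo $I$. The regular ring $E_0$ is a finite product of domains. Since $A$ is a domain, only one factor is nonzero modulo $I$, and we replace $E_0$ by this factor. Now take $C$ from the second result.

The map $\operatorname{Spec}A\to\operatorname{Spec}(C/IC)$ is an open immersion. It is also closed, because $C/IC\to A$ is onto. Hence $C/IC=A\times C'$ for some ring $C'$. Choose $t\in C$ with image $(1,0)$, and let $C_0\subseteq C$ be the subalgebra generated by $w$ and $t$. Then $C[1/t]$ is a finite module over $C_0[1/t]$, and its reduction modulo $I$ is $A$. By Nakayama's lemma, some element of $1+IC_0[1/t]$ annihilates $C[1/t]/C_0[1/t]$. Thus there is $h_1\in C_0$, with image $1$ in $A$, such that $C_0[1/h_1]=C[1/h_1]$.

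The closed sets $\operatorname{Spec}A$ and $\operatorname{Spec}C\setminus\operatorname{Spec}E_0$ are disjoint. So some $h_2\in C$ has image $1$ in $A$ and vanishes on the second set, whence $C[1/h_2]=E_0[1/h_2]$. Choose $d$ with $h_1^dh_2\in C_0$, and put $h=h_1\cdot(h_1^dh_2)$. Then $E:=C_0[1/h]=E_0[1/h]$, and (b) holds.

Finally, $C_0$ is a domain that contains $\R[w]$ and is finite over it. Its ideal of relations in $\R[w,t]$ is therefore a prime of height one, hence of the form $(\chi)$. Since $E$ is \'etale over $\R[w]$, the element $\partial\chi/\partial t$ is a unit in $E$.
\end{proof}

\begin{lemma}[Excluding all variations]\label{lem:frame}
For every chain algebra $A$, there is an involutive frame $Y$ with an integral map $Z$ such that the following holds. If a variation of a chain algebra containing $A$ and the entries of $Z$ is tangent to $Y$, then it vanishes on $A$.
\end{lemma}

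\begin{proof}
The sum of the squares of the minors of $\D\varphi(W)$ of size $N-\trdeg A$ is positive on $\cD$ by Lemma~\ref{lem:var}(a). After adjoining its reciprocal, we may assume that $A=\R[w]/I$ is smooth, by the Jacobian criterion. Let $W,\varphi,T_x,v_1,\dots,v_k$ refer to this algebra. Put $P=[P_1\ \cdots\ P_n]$ and $\Xi=[v_1W\ \cdots\ v_kW]$, and let $E_x$ project onto the first $n$ coordinates. Take $\chi,h,E,r$ from Lemma~\ref{lem:hyper}.

\paragraph{Part 1}
Let $\varrho\in\R[w,t][1/h]^N$ represent $r(W)$. Introduce a $k\times N$ matrix $\Gamma$ and a vector $s\in\R^{k+1}$ of new variables. Put
\[
\zeta=(w,t,\Gamma,s),\qquad Z=(W,1,\Xi^\top,0),\qquad
\Theta=\big(\Id-P(\varrho)E_x\big)\D\varrho,\qquad
\beta=\begin{bmatrix}\nabla\chi^\top\\ \Gamma\Theta\end{bmatrix},
\]
where derivatives are taken with respect to $(w,t)$. The functions $\chi(w,1)$ and $\varrho(w,1)-w$ vanish on $W(\cD)$, so their numerators lie in $I$. Hence, at the point $Z(x)$ and for $\xi\in T_x$, we have $\nabla\chi\cdot(\xi,0)=0$ and $\D\varrho\,(\xi,0)=\xi$. In particular,
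\begin{equation}\label{eq:Theta}
\Theta\,(\partial_iW,0)=0,\qquad \Theta\,(vW,0)=vW\quad\text{for }v\in\cV(A).
\end{equation}
Since $\nabla\chi\neq0$ along $Z$ and $\Xi^\top\Xi$ is invertible, $\beta$ has full row rank $k+1$ along $Z$.

Let $\tilde h$ be the product of $h$ and the numerator of $\det(\beta\beta^\top)$, and put $\cO=\R[\zeta][1/\tilde h]$. Then $\tilde h\circ Z$ has no zeros, $\cO/(\chi)$ is a domain containing $E$, and $\beta$ has the right inverse $\beta^+=\beta^\top(\beta\beta^\top)^{-1}$ over $\cO$.

\paragraph{Part 2}
For a vector field $X$ with coefficients in $\cO$, let $X'$ denote its $(w,t)$-part. Call $X$ \emph{admissible} if $\nabla\chi\cdot X'$ and $\Theta X'$ vanish modulo $\chi$. Equivalently, $X$ induces a derivation of $\cO/(\chi)$ that satisfies
\[
X(r(a))=\sum_ir(\partial_ia)\,X(r(x_i))\qquad\text{for all }a\in A .
\]
The bracket of two admissible fields again satisfies this identity, because the terms with second derivatives $r(\partial_i\partial_la)$ cancel by symmetry.

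We claim that $X$ is admissible if and only if $\beta X'$ vanishes modulo $\chi$. Work over the field of fractions of $\cO/(\chi)$. Since $\varphi(\varrho)$ vanishes modulo $\chi$, the matrix $\D\varrho$ maps $\ker\nabla\chi^\top$ into $\ker\D\varphi(\varrho)$. The latter space has dimension $n+k$, because $r$ is injective. It contains the $n$ independent columns of $P(\varrho)$, which are annihilated by $\Id-P(\varrho)E_x$. Thus $\Theta$ has rank at most $k$ on $\ker\nabla\chi^\top$, and $\col(\nabla\chi^\top,\Theta)$ has rank at most $k+1$. Its row space contains that of $\beta$, which has dimension $k+1$. The two row spaces therefore agree, and the claim follows.

\paragraph{Part 3}
The admissible fields $X=(X',X_\Gamma,X_s)$ form a free $\cO$-module. Indeed, $X_\Gamma$ is arbitrary, and the other parts are parametrized by $(a,b)\in\cO^{N+1}\times\cO^{k+1}$ through
\begin{equation}\label{eq:basis}
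X'=(\Id-\beta^+\beta)a+\chi\beta^+b,\qquad X_s=\beta a .
\end{equation}
The inverse map is $a=(\Id-\beta^+\beta)X'+\beta^+X_s$, $b=\beta X'/\chi$.

Let $(X_i)$ be a basis. By Part 2, $[X_i,X_j]=\sum_l\tilde c_{ij}^lX_l$ with $\tilde c_{ij}^l\in\cO$. The fields $Y_i=\tilde h^dX_i$ satisfy
\[
[Y_i,Y_j]=\sum_l\tilde h^d\tilde c_{ij}^lY_l+X_i(\tilde h^d)Y_j-X_j(\tilde h^d)Y_i .
\]
For large $d$, these fields and all coefficients are polynomial, so $Y$ is an involutive frame.

By \eqref{eq:basis}, $\im Y(Z(x))$ consists of all vectors whose $(w,t)$-part lies in $\ker\beta$. This space has constant dimension, and it contains $\partial_iZ$ by Part 1. Lemma~\ref{lem:basic}(b) shows that $Z$ is an integral map. If $v$ is tangent to $Y$, then $vZ$ is pointwise a combination of admissible fields, so $\Theta\,(vW,0)=0$. By \eqref{eq:Theta}, $vW=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
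Necessity in (ii) and (iii) follows from Lemmas~\ref{lem:nec} and~\ref{lem:leaves}. For the existence statements, let $A$ be a chain algebra containing the $H_j$. We choose frames for Lemma~\ref{lem:suff}.

(i) Take the frame of Lemma~\ref{lem:frame}, and enlarge $A$ to contain the entries of $Z$ and $B$. Tangent variations annihilate the $H_j$, so they are canonical with $\Phi=0$. Apply Lemma~\ref{lem:suff}(b).

(ii) Take the empty frame. Every $v\in\cV(A)$ is canonical by Lemma~\ref{lem:var}(b). Apply Lemma~\ref{lem:suff}(a).

(iii) Take $A'$ from Lemma~\ref{lem:var}(c), so that all elements of $\cV^e(A')$ are canonical. Since $\cV(A')$ has finite dimension, $\cV^e(A')$ is cut out by finitely many conditions $v(e^{a_l})=e^{a_l}va_l$ with $a_l,e^{a_l}\in A'_\C$. For each $l$, take a copy of $\C^2=\R^4$ with complex coordinates $(\zeta_1,\zeta_2)$, the two real vector fields $(1,\zeta_2)$ and $(\mathrm i,\mathrm i\zeta_2)$, and the map $(a_l,e^{a_l})$. The product of these data is a commuting affine frame with an integral map. The rows of $B$ are the real and imaginary parts of the $\nabla a_l^\top$. The tangent variations of $A'$ are exactly the elements of $\cV^e(A')$, so Lemma~\ref{lem:suff}(b) applies.

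If the $H_j$ are elementary, induction along the sequences of Definition~\ref{def:elem} shows that exponential variations annihilate them. The condition then holds with $\Phi=0$.

(iv) For each term $\theta\circ s$ in the sequences of Definition~\ref{def:elem}, choose a univariate chain $\omega$ that contains $\theta$ and satisfies $\omega'=Y_\theta(\omega)$ with quadratic $Y_\theta$. Place the fields $Y_\theta$ on separate factors. They form a commuting quadratic frame, and the maps $\omega\circ s$ form an integral map. Enlarge $A$ to contain these maps and all terms of the sequences.

The first component of $\omega$ is the identity, so a tangent variation satisfies $v(\omega\circ s)=Y_\theta(\omega\circ s)\,vs$. By induction along the sequences, it annihilates the $H_j$. Apply Lemma~\ref{lem:suff}(b).
\end{proof}

\begin{remark}[Equations of rigid-body type]
In (iii), one may homogenize with an additional constant coordinate. Then $\sJ$ is linear and $K_0=\frac12z^\top Qz$. Thus every system with elementary Hamiltonian is a symplectic subsystem of an Euler equation $\dot z=\sJ(z)Qz$ on the dual of a finite-dimensional Lie algebra. The matrix $Q$ need not be definite.
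\end{remark}

\begin{remark}[Modulated interconnection]
The proof of Lemma~\ref{lem:suff} uses neither that $J$ is constant nor that it is invertible. Hence (i) holds for every polynomial Poisson matrix $J$.
\end{remark}

\begin{corollary}[Cubic liftings of mechanical systems]\label{cor:mech}
Let $x=(q,p)$ be a canonical pair. Suppose that $H$ is algebraic over $p$ and functions $\theta_i(q_i)$, one for each $i$, where $\theta_i$ is $q_i$, $e^{c_iq_i}$, or $\cos(c_iq_i)$ with real $c_i\ne0$. Then $H$ has a Poisson lifting with constant invertible $\sJ$ and cubic $K$.
\end{corollary}

\begin{proof}
Every variation satisfies $v\theta_i=\alpha_i\theta_i'$ with a real constant $\alpha_i$. In the first case $\alpha_i=0$. In the second, apply $v$ to $\theta_i'=c_i\theta_i$. In the third, apply $v$ to $\theta_i''=-c_i^2\theta_i$ and to $c_i^2\theta_i^2+\theta_i'^2=c_i^2$. Thus $v$ agrees with $\sum_i\alpha_i\partial/\partial q_i$ on $p$ and the $\theta_i$, and hence on $H$. This means $vH=\{H,\alpha\cdot p\}$.
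\end{proof}

The corollary covers polynomial Hamiltonians, the spatial $N$-body problem, Toda lattices, Morse oscillators, and planar multiple pendula.

\subsection{Dissipation and Ports}

We now return to the full system \eqref{eq:pH}.

\begin{theorem}[Polynomial pH representation]\label{thm:pH}
Let Assumptions~\ref{ass:J} and~\ref{ass:N} hold. Each lifting of $H$ provided by Theorem~\ref{thm:main} can be chosen such that $\Psi$ is an invariant immersion of \eqref{eq:pH} into a polynomial system
\[
\dot z=(\sJ(z)-\sR(z))\nabla K(z)+G(z)u,\qquad y=G(z)^\top\nabla K(z).
\]
The matrix $\sR$ is symmetric and positive semidefinite on $\Psi(\cD)$. If $R=LL^\top$ with Noetherian $L$, it can be chosen positive semidefinite on all of $\R^{\bar n}$. If the bound on the degree of $K$ is dropped, then for every $\varepsilon>0$ one can arrange that $K\ge0$ on $\R^{\bar n}$ and $K\circ\Psi=H+\varepsilon$.
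\end{theorem}

\begin{proof}
Include the entries of $g$, $R$, and, if given, $L$ among the components of $\Psi$. Write $\bar g,\bar R,\bar L$ for the corresponding matrices of coordinates, with $\bar R$ symmetric. Since $\Psi$ is a chain, $\D\Psi=\bar P(\Psi)$ with polynomial $\bar P$. Put $G=\bar P\bar g$ and $\sR=\bar P\bar R\bar P^\top$, or $\sR=\bar P\bar L\bar L^\top\bar P^\top$ if $L$ is given. The immersion property follows from (L2) and $\D\Psi^\top\nabla K(\Psi)=\nabla H$.

For the last claim, also include $\sqrt{H+\varepsilon/2}$ as a component $z_*$. Let the polynomial vector $\psi$ generate the ideal of relations of $\Psi$. This ideal contains $K+\varepsilon/2-z_*^2$, so $\psi$ has no zeros on the closed semialgebraic set $\{K\le-\varepsilon\}$. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially \cite[Prop.~2.6.2]{BCR98}. Hence $-K/|\psi|^2\le c\,(1+|z|^2)^d$ on this set for some $c>0$ and $d\in\mathbb N$. The polynomial $K+\varepsilon+c\,(1+|z|^2)^d|\psi|^2$ is nonnegative and has the same gradient as $K$ on $\Psi(\cD)$.
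\end{proof}

Suppose now that the input vector fields are Hamiltonian, $g_j=J\nabla H_j$, as is the case for constant $g$. A Poisson lifting of $H,H_1,\dots,H_m$ keeps the forced lossless system Hamiltonian, with Hamiltonian $K_0+\sum_ju_jK_j$. In this setting the criteria of Theorem~\ref{thm:main} can be made explicit.

Call a Noetherian function \emph{implicitly elementary} if it is a component of some $a\in\F_\C^{\,d}$ that solves $d$ equations $\mathcal E(x,a)=0$ with $\det(\partial\mathcal E/\partial a)\not\equiv0$. Here $\mathcal E$ is built from the variables and complex constants by sums, products, and exponentials, and exponentials are evaluated only on elements of $\cN_\C$.

\begin{lemma}[Implicitly elementary functions]\label{lem:implicit}
A function $H\in\cN$ is implicitly elementary if and only if every exponential variation of $\cN$ annihilates it.
\end{lemma}

\begin{proof}
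We apply Kirby's theorem \cite[Thm.~1.1]{Kir10} to the field $\F_\C$, with exponentiation defined on $\cN_\C$. It states that $H$ is implicitly elementary if and only if $\delta H=0$ for every $\C$-linear derivation $\delta$ of $\F_\C$ with $\delta x=0$ and $\delta(e^a)=e^a\delta a$ for all $a\in\cN_\C$. Exponential variations extend to such derivations, which gives one direction.

Conversely, suppose that they annihilate $H$. By Lemma~\ref{lem:var}(c), so does $\cV^e(A)$ for some chain algebra $A\ni H$. For $a,e^a\in A_\C$ and $v\in\cV(A)$, the function $\ell_a(v)=e^{-a}v(e^a)-va$ has zero gradient, so it is a constant. The functionals $\ell_a$ are closed under conjugation, and hence their common kernel in $\cV(A)_\C$ is $\cV^e(A)_\C$.

By Lemma~\ref{lem:var}(a), a derivation $\delta$ as above restricts on $A$ to $\sum_lt_lv_l$ with $t_l\in\F_\C$, and $\sum_lt_l\ell_a(v_l)=0$ for all such $a$. These equations have constant coefficients. Thus the restriction is an $\F_\C$-linear combination of elements of $\cV^e(A)$, and $\delta H=0$.
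\end{proof}

\begin{theorem}[Hamiltonian ports]\label{thm:ports}
Let Assumptions~\ref{ass:J} and~\ref{ass:N} hold. Let $\cP$ be the smallest $\R$-algebra that contains $H_0,\dots,H_m$ and is closed under $\{\cdot,\cdot\}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose that the gradients of the elements of $\cP$ span $\R^n$ at every point. Then a Poisson lifting with constant $\sJ$ exists if and only if $\trdeg\cP=n$.
\item Suppose that $x_1,\dots,x_n\in\cP$. Then a Poisson lifting with constant $\sJ$ exists if and only if all $H_j$ are algebraic over $\R(x)$. One with affine $\sJ$ exists if and only if all $H_j$ are implicitly elementary.
\end{enumerate}
\end{theorem}

\begin{proof}
A variation $v$ and the map $\{\cdot,\Phi\}$ are both derivations of the product and of the bracket. Hence \eqref{eq:canonical} implies that they agree on $\cP$.

(i) The derivations $\cP\to\F$ form an $\F$-vector space of dimension $\trdeg\cP$, in which $\partial_1,\dots,\partial_n$ are independent. By Lemma~\ref{lem:var}(a),(b), this space is spanned by the $\partial_i$ and the restrictions of variations. If all variations are canonical, its dimension is therefore $n$.

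Conversely, let the dimension be $n$, and let $v$ be a variation. Then $v=\xi\cdot\nabla$ on $\cP$ for some $\xi\in\F^n$. As in Lemma~\ref{lem:access}, finitely many elements of $\cP$ have gradients that span $\R^n$ everywhere. Solving for $\xi$ with their Gram matrix shows that $\xi$ is Noetherian. Since $v$ is a derivation of the bracket, the Lie derivative of $J$ along $\xi$ vanishes on all pairs of these gradients, so it is zero. Thus $\xi=J\nabla\Phi$ with $\Phi\in\cN$, and $v$ is canonical.

(ii) The first claim follows from (i). If $v$ is canonical, then $\{x_i,\Phi\}=vx_i=0$, so $\nabla\Phi=0$. Hence $v$ is canonical if and only if it annihilates all $H_j$. The second claim follows from Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:implicit}.
\end{proof}

For the fully actuated system $\ddot q=-\nabla V(q)+u$, we have $H_0=\frac12|p|^2+V(q)$, $H_j=-q_j$, and $\{q_j,H_0\}=p_j$. Thus (ii) applies, and its conditions are conditions on the potential $V$ alone.

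%=====================================================================
\section{Illustrative Examples}\label{sec:examples}

We consider $H=\frac12p^2+V(q)$ on $\R^2$ with a force input. Table~\ref{tab} lists the least degree of $\sJ$. Its second column refers to liftings of $H$, where the input is added by Theorem~\ref{thm:pH}; these entries are derived below. Its third column refers to liftings of the pair $(H,-q)$, and follows from the second column and Theorems~\ref{thm:main} and~\ref{thm:ports}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Potential $V(q)$ & Polynomial port & Hamiltonian port\\
\hline
$q^2/2+q^4/4$ & 0 & 0\\
$1-\cos q$ & 0 & 1\\
$1-\cos q+\kappa q^2/2$, \ $\kappa>0$ & 1 & 1\\
$1+q^2/2+\int_0^qe^{-t^2}\mathrm dt$ & 2 & 2\\
\hline
\end{tabular}
\caption{Least degree of the interconnection matrix of a Poisson lifting.}\label{tab}
\end{table}

\subsection{The Duffing Oscillator and the Pendulum}

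Both systems are covered by Corollary~\ref{cor:mech}, and small liftings can be written down. For $V=q^2/2+q^4/4$, take canonical pairs $(q,p)$, $(\mu,\nu)$ and
\[
K=\tfrac12p^2+\tfrac12q^2+\tfrac12\mu q^2-\tfrac14\mu^2+2\nu qp,\qquad \mu=q^2,\quad\nu=0 .
\]
This lifting is global, whereas the cubic form obtained for this oscillator in \cite{YGBB23} uses a transformation that is singular at $q=0$.

For $V=1-\cos q$, take canonical pairs $(c,\lambda_1)$, $(s,\lambda_2)$, $(\mu,\nu)$ and
\[
K=1-c+\mu(c\lambda_2-s\lambda_1)-\tfrac12\mu^2+\tfrac12c\,(c^2+s^2-1)-\nu s .
\]
The lifting is $(c,s)=(\cos q,\sin q)$, $(\lambda_1,\lambda_2)=p\,(-\sin q,\cos q)$, $\mu=p$, $\nu=0$. Substitution verifies (L1) and (L2), and $\lambda_1\mathrm dc+\lambda_2\mathrm ds=p\,\mathrm dq$ gives (L3).

\subsection{The Pendulum with a Torsional Spring}

Let $V=1-\cos q+\kappa q^2/2$ with $\kappa>0$. This potential is elementary, so an affine $\sJ$ suffices. We show that a constant one does not.

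The only relation of the chain $(q,p,\cos q,\sin q)$ is $\cos^2q+\sin^2q=1$. Hence $v\cos q=-\sin q$, $v\sin q=\cos q$ defines a variation, which we extend to $\cN$. If it were canonical, there would be $\xi_1,\xi_2\in\cN$ with
\[
\sin q=\xi_1\,(\kappa q+\sin q)+\xi_2\,p .
\]
Differentiating with respect to $q$ and evaluating at the origin gives $1=(1+\kappa)\xi_1(0)$. Applying $v$ instead gives $1=\xi_1(0)$. This is a contradiction.

The drift and the input field satisfy the rank condition of Lemma~\ref{lem:access}. Thus the conclusion holds for every analytic $\Psi$ that also makes the input field polynomial.

\subsection{A Gaussian Force}

Let $V=1+q^2/2+\eta(q)$ with $\eta(q)=\int_0^qe^{-t^2}\mathrm dt$. This is a superposition, so a quadratic $\sJ$ suffices. By Liouville's theorem, $\eta$ has no explicit elementary expression \cite{Ros72}. By Risch's theorem, an implicitly elementary primitive of an explicitly elementary function is explicitly elementary \cite{Ris76}. Hence $\eta$ is not implicitly elementary.

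Lemma~\ref{lem:implicit} gives an exponential variation $v$ with $v\eta\neq0$. Since $v(e^{-q^2})=0$, the function $vH=v\eta$ is a nonzero constant. But every bracket $\{H,\Phi\}$ vanishes at a minimum of $H$. Thus $v$ is not canonical, and no affine $\sJ$ is possible.

\begin{remark}[Arbitrary lifting maps]
Without ports, our necessary conditions concern Noetherian $\Psi$ only. The hypothesis of \cite{YGBB23} nevertheless fails globally even for arbitrary $C^1$ maps. A symplectic lifting into a canonical system preserves the Hamiltonian up to a constant, and it sends equilibria to critical points of $K$. A polynomial has finitely many critical values, whereas $\frac12p^2+q^2+2\sin(q^2)$ has infinitely many.
\end{remark}

%=====================================================================
\section{Conclusion and Outlook}\label{sec:conclusion}

For pH systems with constant invertible interconnection and Noetherian data on a simply connected domain, polynomial immersion is always compatible with the Jacobi identity. Among Noetherian liftings, the variations of the Hamiltonian decide whether the lifted interconnection matrix can be constant or affine. In both cases the lossless dynamics can be made quadratic.

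Three questions remain. We obtained a quadratic interconnection matrix for superpositions of univariate functions, but we do not know whether degree two suffices for every Noetherian Hamiltonian. Our construction makes no attempt to minimize the lifted dimension, and the examples show that much smaller liftings can exist. Finally, the low-degree Hamiltonians of Theorem~\ref{thm:main} need not be bounded below, and Theorem~\ref{thm:pH} restores this property only by raising the degree. For passivity-based control design, it would be useful to know when an affine interconnection matrix can be combined with a positive semidefinite quadratic Hamiltonian.

%=====================================================================
\end{document}
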